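# Truthful Allocation of Improvements: Near-Proportionality in Large Reconstruct and Divide Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Reconstruct and Divide project, the $n$ owners of a demolished building receive new apartments and payments, and each expects a proportional share of the total improvement. This rewards overstating the value of one's old apartment. Klein Elmalem, Gonen and Segal-Halevi proposed eliciting the values of apartment characteristics, and obtained risk-avoiding truthfulness when the owners do not know the new apartments. We show that in large projects characteristics support dominant-strategy truthfulness, even when both buildings are publicly known.

Scale values to $[0,1]$, and let $\Delta$ be the best worst-case disproportionality of a planner who sees the true valuations. If the new apartments come in $k\le n/16$ types, a deterministic, truthful, budget-balanced mechanism has disproportionality at most $\Delta+O(\sqrt{k/n})$ and loses $O(\sqrt{k/n})$ welfare per owner. If values are convex Lipschitz functions of $d$ numerical characteristics, a universally truthful mechanism has expected error $O(n^{-1/2})$ for $d\le3$ and $O(n^{-2/d})$ for $d\ge5$. These rates are optimal among mechanisms whose truthfulness and fairness hold for every coin toss, when expected subsidy is counted as error. Improvements may be measured by differences or by ratios.

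For additive characteristics with weights in a box, and improvements measured by differences, $\Delta=0$ exactly when the new building is a mean-preserving spread of a translate of the old one. In this model, if $\Delta$ stays bounded away from zero, no unsubsidized truthful mechanism is asymptotically proportional, even on the profiles that admit a proportional allocation.

## 1 Introduction

When an old residential building is replaced, its owners must agree on who gets which apartment and who pays whom. Klein Elmalem, Gonen and Segal-Halevi [1] call this process *Reconstruct and Divide*, and define fairness in terms of each owner's improvement over her old apartment. Their Minimum Disproportionality mechanism comes as close to proportionality as the reported valuations allow.

The reports are the weak point. The old apartment is demolished whatever its owner says, so exaggerating its value costs her nothing. The remedy proposed in [1] is to ask about characteristics that occur in both buildings. If the characteristics of the new apartments are unknown, every profitable lie then carries some risk. Lying can still pay, however, and the guarantee can fail once the plans are published. We ask when characteristics can make honesty a dominant strategy, and at what cost in fairness.

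**Example 1.1.** Suppose only area matters, and each owner has a private value per square meter. Half of the old apartments measure 60 sqm and half measure 80 sqm. The project adds 25 sqm per owner, so the two groups are entitled to the equivalent of 85 and 105 sqm.

If all new apartments measure 95 sqm, a report can change only payments. In a truthful mechanism, an owner's compensation then cannot depend on her own value for area.

Suppose instead that half measure 80 sqm and half measure 110 sqm. Note that $85=\frac56\cdot80+\frac16\cdot110$ and $105=\frac16\cdot80+\frac56\cdot110$. Post any prices for the two sizes, and give each owner the corresponding mixture of the prices as a budget. Whatever her taste, one of the two purchases gives her at least her share. Moreover, the budgets add up to the price of the building.

The prices still have to be found from the reports, and the VCG mechanism does not suffice for this. If exactly half of the owners value area highly and the others do not, a long interval of prices clears the market. VCG quotes one end of it to each half, and guaranteeing the shares then requires a subsidy linear in $n$.

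### 1.1 Our Results

We assume quasilinear utilities, bounded values and shares, and a public set of possible valuations. This covers the additive and multiplicative characteristics of [1] with bounded weights. It also covers shares based on differences and on ratios. The benchmark $\Delta$ is the largest value, over all profiles, of the minimum attainable disproportionality.

In Section 3 we express $\Delta$ through prices. For additive characteristics and difference shares, we characterize the pairs of buildings with $\Delta=0$.

In Section 4 we give a deterministic, truthful, budget-balanced mechanism. Suppose the new apartments form $k\le n/16$ classes, within which values differ by at most $\delta$. Then the disproportionality is at most $\Delta+O(\sqrt{k/n}+\delta)$, and the welfare loss per agent is $O(\sqrt{k/n})$ (Theorem 4.2).

In Section 5 we run VCG in two random submarkets of random size. Every agent always receives her full share. The expected subsidy per agent is at most $\Delta+O(R)$, where $R$ is an entropy integral of the possible price vectors (Theorem 5.5). A budget-balanced version has expected maximum disproportionality at most $\Delta+O(R)$. For convex Lipschitz valuations of $d$ characteristics, $R=O(n^{-\min\{1/2,\,2/d\}})$, with an extra logarithm at $d=4$.

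In Section 6 we prove two converses.

- Both rates are optimal, up to that logarithm, for mechanisms whose truthfulness and fairness hold for every coin toss (Theorem 6.2).
- The benchmark $\Delta$ cannot be replaced by the optimum of the actual profile. When $\Delta>10/n$, every unsubsidized truthful mechanism misses that optimum by $\Omega(\Delta^2)$ on some profile, even if it is only truthful in expectation (Theorem 6.3).

When $k=o(n)$ and $\delta=o(1)$, these results characterize the projects in which truthfulness is asymptotically compatible with optimal fairness (Corollary 6.4).

The guarantees are asymptotic, and say nothing useful at the scale of the 45-owner experiment in [1]. By Theorem 6.2, the number of owners required can be exponential in the number of binary characteristics.

### 1.2 Related Work

Exact truthfulness, efficiency and budget balance are incompatible [2], and related impossibilities hold for rent division [3]. Without budget balance, truthful envy-free assignment is possible [4]. Table 1 lists the closest positive results.

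| Reference | Setting | Incentives | Main result |
|---|---|---|---|
| Klein Elmalem et al. [1] | Reconstruct and Divide, new apartments unknown | Risk-avoiding | Minimum disproportionality |
| Nath and Sandholm [5] | General alternatives | Dominant | Budget balance and vanishing welfare loss, without fair shares |
| Cramton et al. [6] | One jointly owned asset | Bayesian | Characterization of efficient dissolution |
| McAfee [7], Segal-Halevi et al. [8] | Double auctions with many units of each good | Dominant | Asymptotic efficiency |
| Blumrosen and Dobzinski [9] | Reallocation of endowments | Dominant | Constant-factor welfare in several settings |

*Table 1: Related results on mechanisms with payments.*

In [6–9], an agent can be protected by letting her keep her endowment. Here the endowment is destroyed, every agent must be housed, and her share may be a nonlinear function of her private valuation. Section 5 also allows all new apartments to be distinct.

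Several of our ingredients are known.

- Our payments are Groves payments [10], normalized at the worst-off type as in [6]. The relation between VCG payments and assignment prices goes back to Leonard [11].
- Balancing the budget through agents whose reports are ignored goes back to [2]; see [5]. Random halving is used in [8]. Kovalenkov [12] obtains truthful, approximately Walrasian mechanisms by relaxing feasibility.
- Our reserve prices resemble Moulin's phantom voters [13].
- The condition in Theorem 3.3 is the convex order [14], and the formula there is a weak transport cost [15].
- The bound on the welfare of a random submarket, including its exponents, follows the analysis of empirical optimal transport in [16, 17]. The additional step in Section 5 is to bound the VCG deficit by the same quantity.

## 2 Preliminaries

**Agents and valuations.** The agents are $N=[n]$. Agent $i$ owns the old apartment $o_i\in O$, and $M$ is a set of $n$ new apartments. Her private valuation $v_i:M\cup O\to\mathbb R_{\ge0}$ belongs to a public nonempty set $V$. A profile is denoted $\mathbf v\in V^n$. For a function $f$ and a set $X$, we write $f(X)=\sum_{a\in X}f(a)$.

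An assignment $A$ is a bijection from $N$ to $M$. Agent $i$ receives a payment $p_i$, which may be negative, and has utility $v_i(A_i)+p_i$. The *subsidy* is $\sum_i p_i$, and the payments are *balanced* if it is zero. Let $W(\mathbf v)=\max_A\sum_i v_i(A_i)$.

**Shares.** An agent $i$ with valuation $v$ is entitled to utility $s_i(v)$. The *difference share* and the *ratio share* are, respectively,
$$s_i(v)=v(o_i)+\frac{v(M)-v(O)}n,\qquad s_i(v)=\frac{v(o_i)}{v(O)}\,v(M).$$
The first expresses proportionality as defined in [1]. The second requires $v(O)>0$ and uses the entitlements of the ratio model of [1]. Unless stated otherwise, we assume only that for all $v\in V$, $a\in M$ and $i\in N$,
$$0\le v(a)\le1,\qquad |s_i(v)|\le2,\qquad \sum_{j\in N}s_j(v)=v(M).\tag{1}$$
The first two conditions fix the unit of money. Both shares satisfy the third.

The *disproportionality* of agent $i$ is $DP_i=s_i(v_i)-v_i(A_i)-p_i$. An allocation with balanced payments is *proportional* if $DP_i\le0$ for all $i$. Balanced payments preserve $\sum_iDP_i$ and can equalize its terms. Hence, as in [1, Lemmas 4.2 and 4.3], the minimum of $\max_iDP_i$ over assignments and balanced payments is
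$$OPT(\mathbf v)=\frac1n\Big(\sum_i s_i(v_i)-W(\mathbf v)\Big).$$
Define $\Delta=\sup_{\mathbf v\in V^n}OPT(\mathbf v)$. A profile of identical valuations has $OPT=0$, so $0\le\Delta\le2$.

**Characteristics.** In the *additive model*, each old or new apartment has a public vector $x_a\in\mathbb R^d$. The valuations are $v_\alpha(a)=\langle\alpha,x_a\rangle$, where $\alpha$ ranges over a compact convex set $\Lambda$ with nonempty interior. In the *multiplicative model* of [1], a public base price is multiplied by a private factor for each binary characteristic that the apartment has.

**Mechanisms.** A mechanism maps reports in $V^n$ to an assignment and payments. A deterministic mechanism is *truthful* if no agent ever gains by misreporting. A randomized mechanism is *universally truthful* if it is a distribution over truthful deterministic mechanisms. It is *truthful in expectation* if no agent ever gains in expected utility. Fairness and welfare guarantees refer to truthful reports.

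## 3 Guaranteeing Proportionality

### 3.1 Safe Budgets

For a price vector $q\in\mathbb R^M$, let $u_v(q)=\max_{a\in M}(v(a)-q(a))$.

**Definition 3.1.** The *safe budget* of agent $i$ at prices $q$, and the *average deficit* at $q$, are
$$e_i(q)=\sup_{v\in V}\big(s_i(v)-u_v(q)\big),\qquad D(q)=\frac1n\Big(\sum_ie_i(q)-q(M)\Big).$$

An agent who receives $e_i(q)$ and buys her favorite apartment attains her share, whatever her valuation. Computing this budget requires no report from her.

Both $u_v$ and $e_i$ are 1-Lipschitz in the maximum norm, and $D$ is 2-Lipschitz. For a constant $c$, we have $e_i(q+c)=e_i(q)+c$ and $D(q+c)=D(q)$.

**Lemma 3.2.** $\Delta=\sup_qD(q)$.

*Proof.* Duality for the assignment problem gives
$$W(\mathbf v)=\min_q\Big(\sum_iu_{v_i}(q)+q(M)\Big).\tag2$$
Thus $n\,OPT(\mathbf v)=\max_q\big(\sum_i[s_i(v_i)-u_{v_i}(q)]-q(M)\big)$. Take the supremum over $\mathbf v\in V^n$ and exchange the two suprema. ∎

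### 3.2 Additive Characteristics

Let $\bar x_O$ and $\bar x_M$ be the mean characteristic vectors of the two buildings. Put $\hat x_i=x_{o_i}-\bar x_O+\bar x_M$, so that the difference share is $s_i(v_\alpha)=\langle\alpha,\hat x_i\rangle$.

**Theorem 3.3.** *In the additive model with difference shares,*
$$\Delta=\min_P\ \frac1n\sum_i\ \max_{\alpha\in\Lambda}\Big\langle\alpha,\ \hat x_i-\sum_aP_{ia}x_a\Big\rangle,$$
*where $P$ ranges over the doubly stochastic $N\times M$ matrices. Moreover, $\Delta=0$ if and only if some such $P$ satisfies*
$$x_{o_i}-\bar x_O=\sum_{a\in M}P_{ia}(x_a-\bar x_M)\quad\text{for all }i.\tag3$$

*Proof.* Let $z_i(P)=\hat x_i-\sum_aP_{ia}x_a$. By Birkhoff's theorem, $n\,OPT=\min_P\sum_i\langle\alpha_i,z_i(P)\rangle$. The minimax theorem gives the formula, and so (3) implies $\Delta=0$.

Conversely, let $\Lambda$ contain a ball of radius $c>0$ around $\alpha^0$. Since $\sum_iz_i(P)=0$,
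$$\sum_i\max_{\alpha\in\Lambda}\langle\alpha,z_i(P)\rangle=\sum_i\max_{\alpha\in\Lambda}\langle\alpha-\alpha^0,z_i(P)\rangle\ge c\sum_i\|z_i(P)\|.$$
If $\Delta=0$, all $z_i(P)$ therefore vanish at a minimizer $P$. ∎

Condition (3) says that, after centering, the new building is a mean-preserving spread of the old one. It can be checked from the plans by linear programming. In Example 1.1, only the second plan satisfies it. The condition is restrictive for binary characteristics: one that some but not all old apartments have must keep its frequency in the new building. The mechanisms below do not require it.

## 4 Stabilizing Prices with Reserves

Suppose $M$ is partitioned into $k\le n/16$ classes of *width* $\delta$. This means that $|v(a)-v(b)|\le\delta$ for all $v\in V$ whenever $a$ and $b$ are in the same class, which we write as $a\sim b$. We place a ladder of reserve prices on each class, so that the number of unsold apartments nearly determines the price of the class.

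Let $L=\lceil\sqrt{n/k}\rceil$ and $\eta=1/L+2\delta$. List each class in a fixed order, and give its $j$-th apartment the reserve
$$\rho(a)=\max\{0,\ (L+2-j)/L\}.$$
Let $z$ be the number of apartments with positive reserve. Then
$$1\le z\le k(L+1)\le\tfrac32\sqrt{kn}\le\tfrac38n.\tag4$$
Fix in advance a set $Z$ of $z$ *passive* agents. The agents in $N'=N\setminus Z$ are *active*. Put $\phi=3\eta+7z/(n-z)$.

> **Algorithm 1: Reserve Ladder Mechanism**
>
> 1. Assign distinct apartments to all active agents so as to maximize $\sum_{i\in N'}(v_i(A_i)-\rho(A_i))$. Call these apartments *sold*. Give the unsold apartments to the passive agents in a fixed order.
> 2. For each active $i$ and each $a\in M$, compute
> $$\mu_i(a)=\max_{B:\,B_i=a}\Big(\sum_{j\in N'\setminus\{i\}}v_j(B_j)-\sum_{j\in N'}\rho(B_j)\Big),\qquad q^i(a)=-\max_{b\sim a}\mu_i(b),$$
> where $B$ ranges over the injections from $N'$ to $M$.
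> 3. Pay each active agent $p_i=\mu_i(A_i)+e_i(q^i)-D(q^i)-\phi$.
> 4. Pay each passive agent $-\frac1z\sum_{i\in N'}p_i$.

The first apartment of a class is never sold. Indeed, there are exactly $|N'|$ apartments with zero reserve, so if it were sold, one of them would be free. Its reserve exceeds 1, so moving its holder to the free apartment would increase the objective.

We may therefore define $q(a)$ as the lowest reserve of an unsold apartment in the class of $a$. Note that $0\le q\le2$. The next lemma shows that all active agents face nearly these prices, up to a constant.

**Lemma 4.1.** *For every active $i$, with $c_i=\mu_i(A_i)+q(A_i)$, we have $\|q^i+c_i-q\|_\infty\le\eta$.*

*Proof.* Every class that contains a sold apartment contains a sold apartment $b'$ with
$$\rho(b')\ge q(b')-1/L.\tag5$$
To see this, take the last unsold apartment in the list. If it has a successor, that successor satisfies (5). Otherwise every apartment in the class does.

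By linear programming duality, there are prices $\lambda\ge\rho$, with equality on unsold apartments, such that $A_j$ maximizes $v_j(a)-\lambda(a)$ for every active $j$. The holder of a sold apartment does not prefer the cheapest unsold apartment of its class. The holder of $b'$ does not prefer any other apartment of its class. Hence
$$\lambda(a)\le q(a)+\delta\ \text{ for sold }a,\qquad \lambda(a)\ge q(a)-1/L-\delta\ \text{ for all }a.\tag6$$
In a class with no sold apartment, the second inequality holds because $\lambda=\rho\ge q$.

For any injection $B$ with $B_i=b$,
$$\sum_{j\in N'\setminus\{i\}}v_j(B_j)-\sum_{j\in N'}\rho(B_j)\le\sum_{j\in N'\setminus\{i\}}u_{v_j}(\lambda)+(\lambda-\rho)(M)-\lambda(b),$$
with equality for $B=A$. Together with (6), this gives
$$\mu_i(A_i)-\mu_i(b)\ge\lambda(b)-\lambda(A_i)\ge q(b)-q(A_i)-\eta .$$
Minimizing over $b\sim a$ yields $q^i(a)+c_i\ge q(a)-\eta$.

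For the other direction, let $b$ be a cheapest unsold apartment in the class of $a$. Let $b'\sim A_i$ be a sold apartment satisfying (5). Move $i$ to $b$, and if $b'\ne A_i$, move the holder of $b'$ to $A_i$. The resulting injection shows that
$$\mu_i(b)\ge\mu_i(A_i)-q(a)+q(A_i)-1/L-\delta.$$
Hence $q^i(a)+c_i\le q(a)+\eta$. ∎

**Theorem 4.2.** *Suppose the new apartments form $k\le n/16$ classes of width $\delta$. Algorithm 1 is deterministic, truthful and budget-balanced. On every profile,*
$$\max_iDP_i\ \le\ D(q)+22\sqrt{k/n}+11\delta\ \le\ \Delta+22\sqrt{k/n}+11\delta,$$
*and $\sum_iv_i(A_i)\ge W(\mathbf v)-5\sqrt{kn}$.*

*Proof.* Step 4 balances the budget. The reports of passive agents are never used. For an active agent $i$, neither $\mu_i$ nor $q^i$ depends on her report. Her utility is therefore $v_i(A_i)+\mu_i(A_i)$ plus a term that she cannot affect. When she reports truthfully, Step 1 gives her an apartment maximizing $v_i+\mu_i$. This proves truthfulness.

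*Active agents.* By the definition of $q^i$, we have $\max_b(v_i(b)+\mu_i(b))\ge u_{v_i}(q^i)-\delta$. Also $u_{v_i}(q^i)+e_i(q^i)\ge s_i(v_i)$. Using Lemma 4.1,
$$DP_i\le D(q^i)+\phi+\delta\le D(q)+2\eta+\phi+\delta=D(q)+\frac5L+\frac{7z}{n-z}+11\delta.$$
By (4), $5/L+7z/(n-z)\le22\sqrt{k/n}$.

*Passive agents.* For every $j\in N$, let $p_j^*=e_j(q)-q(A_j)-D(q)$. These numbers sum to zero. By (1), $e_j(q)\ge-3$, so $p_j^*\ge-5-D(q)$. For active $i$, Lemma 4.1 gives
$$p_i=e_i(q^i+c_i)-q(A_i)-D(q^i+c_i)-\phi\le p_i^*+3\eta-\phi=p_i^*-\frac{7z}{n-z}.$$
Each passive agent therefore receives at least
$$\frac1z\sum_{j\in Z}p_j^*+7\ge2-D(q).$$
Her share is at most 2, so her disproportionality is at most $D(q)$. Lemma 3.2 gives $D(q)\le\Delta$.

*Welfare.* Restrict a welfare-maximizing assignment to $N'$. This loses at most $z$ in value and incurs at most $2z$ in reserves. So the objective in Step 1, and hence the welfare, is at least $W(\mathbf v)-3z\ge W(\mathbf v)-5\sqrt{kn}$. ∎

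The algorithm uses polynomially many maximum-weight matchings and evaluations of safe budgets. In the additive model with difference shares and a box $\Lambda$, each safe budget is the value of a linear program, so the running time is polynomial. For other models we make no claim about computing safe budgets.

The theorem also applies to ordinary rent division. There $s_i(v)=v(M)/n$, and averaging over all assignments shows that $\Delta=0$ for every $V$.

## 5 Splitting the Market

If values are Lipschitz in $d$ bounded numerical characteristics, Theorem 4.2 applied to a grid gives error $O(n^{-1/(d+2)})$. We now improve this rate by a randomized mechanism that uses no grid.

Assume $n\ge8$. A *market* is a pair $S\subseteq N$, $T\subseteq M$ with $|S|=|T|$. Its maximum welfare is denoted $W(S,T)$.

> **Algorithm 2: Random Split Mechanism**
>
> 1. Draw an integer $m$ uniformly from $[n/4,3n/4]$. Draw $S\subseteq N$ and $T\subseteq M$ of size $m$, uniformly and independently.
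> 2. In the market $(S,T)$, choose a welfare-maximizing assignment $A$. With $\mu_i(a)=W(S-i,T-a)$, pay each $i\in S$
> $$\hat p_i=\mu_i(A_i)+\sup_{v\in V}\Big(s_i(v)-\max_{a\in T}\big(v(a)+\mu_i(a)\big)\Big).$$
> 3. Do the same in the market $(N\setminus S,M\setminus T)$.

The shares $s_i$ remain those of the whole project.

### 5.1 The Complexity of Prices

Let $\mathcal Q$ be the set of vectors $q\in\mathbb R^M$ that satisfy $\min_aq(a)=0$ and have the form $q(a)=\sup_{v\in V}(v(a)-c_v)$ for some reals $c_v$. By (1), $\mathcal Q\subseteq[0,1]^M$. Let $\mathcal N(\varepsilon)$ be its covering number in the maximum norm, and define
$$R=\inf_{0<\zeta\le1}\Big(\zeta+\frac1{\sqrt n}\int_\zeta^1\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon\Big).$$

**Lemma 5.1.** *Let $T\subseteq M$ be nonempty and let $q'\in\mathbb R^T$. There is a vector $q\in\mathbb R^M$, equal to a member of $\mathcal Q$ plus a constant, such that $q\le q'$ on $T$ and*
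$$u_v(q)\le\max_{b\in T}(v(b)-q'(b))\quad\text{for all }v\in V.$$

*Proof.* Let $c_v=\max_{b\in T}(v(b)-q'(b))$ and $q(a)=\sup_v(v(a)-c_v)$. For $b\in T$ we have $v(b)-c_v\le q'(b)$, which gives the first property. For $a\in M$ we have $v(a)-q(a)\le c_v$, which gives the second. ∎

**Lemma 5.2.** *Let $f_1,\dots,f_n:[0,1]^M\to[-3,3]$ be 1-Lipschitz in the maximum norm. Let $S$ be a uniform $m$-subset of $[n]$. For an absolute constant $C$,*
$$\mathbb E\sup_{q\in\mathcal Q}\Big|\sum_{i\in S}f_i(q)-\frac mn\sum_{i=1}^nf_i(q)\Big|\le CnR.$$

*Proof.* We use two standard facts. First, the expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation with replacement [18, Proposition A.1.9]. So we may assume $m$ independent samples.

Second, consider a class of functions bounded by 3, with uniform covering numbers at most $\mathcal N(\varepsilon)$. Symmetrization and Dudley's bound [19, Theorem 16] show that, for every $\zeta\in(0,1]$, the expected supremum of the absolute centered sum is
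$$O\Big(m\zeta+\sqrt m\int_\zeta^3\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon\Big).$$
By the Lipschitz property, this applies to the functions $i\mapsto f_i(q)$ with $q\in\mathcal Q$. The range $1\le\varepsilon\le3$ contributes $O(\sqrt n)$, which is $O(nR)$ because $R\ge\sqrt{(\log2)/n}$. ∎

### 5.2 Bounding the Deficit

For a market of size $m\ge2$, define
$$G(S,T)=(m-1)W(S,T)-\frac1m\sum_{i\in S}\sum_{a\in T}W(S-i,T-a).$$
This quantity measures the disagreement between the prices that VCG quotes to different agents.

**Lemma 5.3.** *In every market of size at least 2, $G(S,T)\ge0$ and*
$$\sum_{i\in S}\hat p_i\le\sup_{q\in\mathcal Q}\Big(\sum_{i\in S}e_i(q)-q(T)\Big)+2G(S,T).$$

*Proof.* For $i\in S$ and $b\in T$, let $g(A_i,b)=\mu_i(A_i)-\mu_i(b)$. Consider the envy graph on $S$, in which the arc $(j,j')$ has cost $v_j(A_{j'})-v_j(A_j)$. It has no positive cycle, because $A$ maximizes welfare.

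An assignment of $S-i$ to $T-A_j$ arises from $A$ by moving agents along one path from $j$ to $i$ and along disjoint cycles. Hence $-g(A_i,A_j)$ is the maximum cost of a walk from $j$ to $i$. It follows that, for all $a,b,c\in T$,
$$g(a,a)=0,\qquad g(a,c)\le g(a,b)+g(b,c).$$
Since $\mu_i(A_i)=W(S,T)-v_i(A_i)$, we have $G(S,T)=\frac1m\sum_{a,b\in T}g(a,b)$. This is nonnegative, as $g(a,b)+g(b,a)\ge0$.

Fix $r\in T$, and let $q$ be given by Lemma 5.1 for $q'=g(r,\cdot)$. By the triangle inequality, for every $v\in V$,
$$\max_{b\in T}\big(v(b)-g(A_i,b)\big)\ge\max_{b\in T}\big(v(b)-g(r,b)\big)-g(A_i,r)\ge u_v(q)-g(A_i,r).$$
Also $q(A_i)\le g(r,A_i)$. Therefore
$$\hat p_i=\sup_{v\in V}\Big(s_i(v)-\max_{b\in T}\big(v(b)-g(A_i,b)\big)\Big)\le e_i(q)-q(A_i)+g(A_i,r)+g(r,A_i).$$
Sum over $i\in S$. The quantity $\sum_{i\in S}e_i(q)-q(T)$ is unchanged when a constant is added to $q$, so it is at most the supremum in the statement. Averaging over $r\in T$ turns the remaining terms into $2G(S,T)$. ∎

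In a particular market, $G$ may be linear in $n$. Its expectation, however, telescopes over market sizes. This is why Algorithm 2 draws $m$ at random.

**Lemma 5.4.** *Fix a profile, and let $w_m=\mathbb E\,W(S,T)/m$ for a uniform market of size $m$. Then $w_n-w_m\le2CnR/m$. For the market drawn by Algorithm 2, $\mathbb E\,G(S,T)\le64CnR$.*

*Proof.* Apply Lemma 5.1 to optimal dual prices of the market $(S,T)$. Since adding a constant to the prices does not change the dual objective,
$$W(S,T)\ge\inf_{q\in\mathcal Q}\Big(\sum_{i\in S}u_{v_i}(q)+q(T)\Big).$$
Apply Lemma 5.2 to the functions $u_{v_i}$ and to the coordinate functions $q\mapsto q(a)$. With (2), this gives $\mathbb E\,W(S,T)\ge\frac mnW(\mathbf v)-2CnR$, which is the first claim.

Deleting a uniform agent and a uniform apartment from a uniform market of size $m$ leaves a uniform market of size $m-1$. Hence
$$\mathbb E[\,G\mid m\,]=m(m-1)(w_m-w_{m-1}).\tag7$$
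In particular, $w_m$ is nondecreasing in $m$. Algorithm 2 draws $m$ from at least $n/4$ consecutive values, all larger than $m_0=\lceil n/4\rceil-1\ge n/8$. Averaging (7) gives
$$\mathbb E\,G\le\frac{n^2}{n/4}\,(w_n-w_{m_0})\le64CnR.\qquad∎$$

**Theorem 5.5.** *Let $n\ge8$. Algorithm 2 is universally truthful. On every profile:*

*(a) $DP_i\le0$ for every agent and every outcome of the coins;*

*(b) the expected subsidy per agent is at most $\Delta+O(R)$, and the expected welfare is at least $W(\mathbf v)-O(nR)$.*

*With modified payments, the mechanism is universally truthful, always budget-balanced, and satisfies $\mathbb E\max_iDP_i\le\Delta+O(R)$. All constants are absolute.*

*Proof.* Fix the coins. The utility of agent $i$ is $v_i(A_i)+\mu_i(A_i)$ plus a term that is independent of her report, and a truthful report maximizes it. Taking $v=v_i$ in the supremum that defines $\hat p_i$ gives (a).

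By Lemma 3.2, $\frac mn(\sum_{i\in N}e_i(q)-q(M))\le m\Delta$ for every $q$. Apply Lemma 5.2 to the functions $e_i$ and to the coordinate functions, and combine it with Lemmas 5.3 and 5.4. This yields a random variable $X\ge0$ with
$$\sum_{i\in S}(\hat p_i-\Delta)\le X,\qquad\mathbb EX\le66CnR.$$
The second market has the same distribution as the first, so it has such a variable $X'$ too. This proves the subsidy bound. The welfare bound is the first claim of Lemma 5.4, applied to both markets.

For the balanced version, pay each $i\in S$
$$p_i=\hat p_i-\Delta-\frac1{|S|}\sum_{j\notin S}(\hat p_j-\Delta),$$
and treat the agents outside $S$ symmetrically. These payments sum to zero. The added terms do not depend on the recipient's report, so truthfulness is preserved. Finally, $\max_iDP_i\le\Delta+\frac4n(X+X')$. ∎

**Corollary 5.6.** *Suppose each new apartment has one of $k\le n$ labels and a vector $x_a\in[0,1]^d$. Suppose that, on the apartments of each label, every $v\in V$ agrees with a convex $B$-Lipschitz function on $[0,1]^d$. Then Theorem 5.5 holds with*
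$$R=O_{d,B}(1)\cdot\begin{cases}\sqrt{k/n}&d\le3,\\ \sqrt{k/n}\,\log(2n/k)&d=4,\\ (k/n)^{2/d}&d\ge5.\end{cases}$$

*Proof.* A real-valued supremum of convex $B$-Lipschitz functions is convex and $B$-Lipschitz. So on each label, every $q\in\mathcal Q$ agrees with such a function, bounded by $1+B\sqrt d$.

By Bronshtein's theorem [20], for $d\ge1$ these functions have uniform $\varepsilon$-covering number $\exp(O_{d,B}(\varepsilon^{-d/2}))$. Hence $\log\mathcal N(\varepsilon)=O_{d,B}(k\varepsilon^{-d/2})$. Take $\zeta=(k/n)^{\min\{1/2,\,2/d\}}$ in the definition of $R$. The case $d=0$ is contained in the case $d=1$. ∎

In the multiplicative model of [1], the label is the pattern of binary characteristics, and values are linear in the base price. Thus $d=1$ and the error is $O(\sqrt{k/n})$, for difference shares and ratio shares alike.

## 6 Limits of Truthfulness

### 6.1 Optimality of the Rates

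Say that a mechanism has *cost* at most $\varepsilon+\sigma$ if the following two conditions hold.

- It is a distribution over truthful deterministic mechanisms, each of which guarantees $\max_iDP_i\le\varepsilon$ on every profile.
- Its expected subsidy is at most $n\sigma$ on every profile.

Algorithm 1 has $\sigma=0$, and Algorithm 2 has $\varepsilon=0$.

**Lemma 6.1.** *Partition the agents and the new apartments into blocks, each with $2\ell$ agents and $2\ell$ apartments. In each block, give $\ell$ apartments the sign $+1$ and the others the sign $-1$. Suppose there are valuations $v_i^t\in V$, for $t\in[-1,1]$, such that*
$$v_i^t(a)-s_i(v_i^t)=q^0(a)-\pi_i+\theta(\lambda_{ia}t-\kappa_{ia})\quad\text{for all }a\in M,$$
*where $\theta>0$ and $\sum_i\pi_i=q^0(M)$. Suppose also that:*

- *for $a$ in the block of $i$, $\lambda_{ia}$ is the sign of $a$ and $\kappa_{ia}=0$;*
- *for every other $a$, $|\lambda_{ia}|\ge1$ and $\kappa_{ia}\ge2|\lambda_{ia}|$.*

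*Then no mechanism has cost below $\theta/(2\sqrt\ell)$.*

*Proof.* By adding $\varepsilon$ to every payment, we may assume $\varepsilon=0$. Fix the coins, and put $y_i=(p_i+q^0(A_i)-\pi_i)/\theta$. The subsidy equals $\theta\sum_iy_i$.

Fix an agent $i$ and the reports of the others. Let $U(t)=-DP_i/\theta$ when $i$ has valuation $v_i^t$ and reports it. If she then receives $a$, we have $U(t)=\lambda_{ia}t-\kappa_{ia}+y_i(t)$.

By truthfulness, her payment depends only on her apartment, and she receives her best available option. So $U$ is a maximum of finitely many affine functions, each with slope of absolute value at least 1. Let $\tau$ minimize $U$ on $[-1,1]$. Since $U\ge0$, convexity gives $U(t)\ge|t-\tau|$. Therefore
$$U(1)+U(-1)\ge2.\tag8$$

For $t\in\{-1,1\}$, call $i$ *misplaced* unless she receives an apartment of sign $t$ in her own block. If she is not misplaced, then $y_i(t)=U(t)-1$. If she is misplaced, then $y_i(t)\ge U(t)+1$.

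Now give the agents the valuations $v_i^{t_i}$, with independent uniform signs $t_i$. By (8),
$$\mathbb E\,y_i\ge2\Pr[i\text{ is misplaced}].$$
Each block has at least $\frac12|\sum t_i|$ misplaced agents, where the sum is over the block. For $2\ell$ independent signs,
$$\mathbb E\Big|\sum t_i\Big|=2\ell\binom{2\ell}{\ell}4^{-\ell}\ge\sqrt\ell.$$
There are $n/(2\ell)$ blocks, so the expected subsidy is at least $\theta n/(2\sqrt\ell)$. Averaging over the coins, some fixed profile has at least this expected subsidy. ∎

**Theorem 6.2.** *There are projects with additive characteristics, difference shares and $\Delta=0$ that have the following properties.*

*(a) For every even $k$ dividing $n$, there is one with $k$ classes of identical new apartments and $O(\log k)$ binary characteristics, in which no mechanism has cost below $\frac1{16}\sqrt{k/n}$.*

*(b) For every $d\ge1$ and infinitely many $n$, there is one with characteristics in $[0,1]^d$, in which no mechanism has cost below $\frac1{72d}\,n^{-\min\{1/2,\,2/d\}}$.*

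*Proof.* In both constructions, $\hat x_i$ is the average of the new apartments in the block of $i$. So $\Delta=0$ by Theorem 3.3.

(a) Take $k/2$ blocks, with $\ell=n/k$, and let $w=2\lceil\log_2k\rceil$. Give the blocks words in $[8]^w$ at pairwise Hamming distance at least $w/2$. These can be chosen greedily: each word excludes at most $2^w8^{w/2}$ words, so at least $2^{w/2}\ge k$ words are obtained.

There is one binary characteristic for each pair of a position and a symbol, with weight in $[0,1/(2w)]$. There is also a balcony characteristic, with weight in $[0,1/2]$. All old and new apartments of a block have the $w$ characteristics of its word. Only the new apartments of sign $+1$ have a balcony.

Let $v_i^t$ put weight $1/(2w)$ on the characteristics of her block's word, weight $(1+t)/4$ on the balcony, and zero elsewhere. If $a$ has sign $\lambda_a$ and its word is at distance $h$ from hers, then
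$$v_i^t(a)-s_i(v_i^t)=\frac{\lambda_a}8+\frac18\Big(\lambda_at-\frac{4h}w\Big).$$
Lemma 6.1 applies with $\theta=1/8$, $q^0(a)=\lambda_a/8$ and $\pi_i=0$.

(b) Let $n=2\ell J^d$, $\omega=1/(6J)$ and $\Lambda=[0,1/d]^d$. Divide $[0,1]^d$ into $J^d$ equal cubes, with one block per cube. Let $\mathbf e$ be the first unit vector. In a block with center $y$, all old apartments are at $y$, and the new apartments of sign $\pm1$ are at $y\pm\omega\mathbf e$.

For an agent of this block, let $v_i^t$ have weights $(y+t\omega\mathbf e)/d$. Then
$$d\,\big(v_i^t(a)-s_i(v_i^t)\big)=\tfrac12\|x_a\|^2-\tfrac12\|y\|^2-\tfrac12\|x_a-y\|^2+t\omega\langle\mathbf e,x_a-y\rangle.$$
With $r=\|x_a-y\|/\omega$, this has the required form for
$$q^0(a)=\frac{\|x_a\|^2}{2d},\quad\pi_i=\frac{\|y\|^2+\omega^2}{2d},\quad\theta=\frac{\omega^2}d,\quad\lambda_{ia}=\frac{\langle\mathbf e,x_a-y\rangle}\omega,\quad\kappa_{ia}=\frac{r^2-1}2.$$
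The sums of $\pi$ and $q^0$ agree on each block, and every $\lambda_{ia}$ lies in $6\mathbb Z\pm1$. Outside the block of $i$ we have $r\ge5$, so $\kappa_{ia}\ge2r\ge2|\lambda_{ia}|$.

Lemma 6.1 gives the bound $1/(72dJ^2\sqrt\ell)$. Take $J=1$ if $d\le4$, and $\ell=1$ otherwise. ∎

### 6.2 Necessity of the Worst-Case Benchmark

One might hope for a mechanism that is fair on favorable profiles even when $\Delta$ is large. The next theorem shows that this cannot be achieved on all of them.

**Theorem 6.3.** *Consider a mechanism that is truthful in expectation and whose expected subsidy is never positive.*

*(a) Suppose $\mathbb E\,DP_i\le\max\{OPT(\mathbf v),0\}+\varepsilon$ for all profiles and all agents. If $\Delta>10/n$, then $\varepsilon\ge\Delta^2/40$.*

*(b) Assume the additive model with difference shares, where $\Lambda$ is symmetric about some point. Suppose only that $\mathbb E\,DP_i\le\varepsilon$ for all agents on the profiles that admit a proportional allocation. Then $\varepsilon\ge\Delta^2/60-50/\sqrt n$.*

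*Proof.* It suffices to prove the bounds with $\Delta$ replaced by $\Gamma=OPT(\mathbf v^*)$, for profiles $\mathbf v^*$ with $\Gamma\ge0$ approaching $\Delta$. Fix $v^0\in V$ and define
$$\gamma_i(a)=\big(s_i(v_i^*)-v_i^*(a)\big)-\big(s_i(v^0)-v^0(a)\big).$$
By (1), $|\gamma_i(a)|\le5$, and $\sum_i\gamma_i(A_i)\ge n\Gamma$ for every assignment $A$. Let $h=\lfloor n\Gamma/10\rfloor$.

(a) We may assume $n\Gamma\ge10$. Then $h\ge1$ and
$$\binom n{h-1}\Big/\binom nh\ \ge\ \frac hn\ \ge\ \frac\Gamma{20}.\tag9$$
For $H\subseteq N$, replace the valuations of the agents in $H$ by $v^0$. Write $OPT(H)$, $A(H)$ and $F_i(H)$ for the optimum, the random assignment and $\mathbb E\,DP_i$ on this profile. Each replacement changes the optimum by at most $5/n$, so $OPT(H)\ge0$ when $|H|\le h$. The assumption on the subsidy gives
$$\sum_iF_i(H)\ge n\,OPT(H).\tag{10}$$
For $i\notin H$, agent $i$ can turn the profile $H+i$ into the profile $H$ by misreporting. Truthfulness therefore gives
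$$F_i(H+i)\le F_i(H)-\mathbb E\,\gamma_i(A_i(H)).\tag{11}$$

For $|H|\le h$, let $y_i(H)=OPT(H)+\varepsilon-F_i(H)$. These numbers are nonnegative, and by (10) their sum is at most $n\varepsilon$. By (11), whenever $|H|=h-1$,
$$\sum_{i\notin H}y_i(H+i)\ge\sum_{i\notin H}\Big(\mathbb E\,\gamma_i(A_i(H))-\frac5n\Big)\ge n\Gamma-5h\ge\frac{n\Gamma}2.$$
Sum over all such $H$, and group the terms by the set $H+i$. This gives $\binom n{h-1}n\Gamma/2\le\binom nh n\varepsilon$. By (9), $\varepsilon\ge\Gamma^2/40$.

(b) A profile of identical valuations shows that $\varepsilon\ge0$. So we may assume $\Gamma^2\ge500/\sqrt n$. As $\Gamma\le2$, this implies $n\Gamma\ge40$. Hence (9) holds and $h-1\ge n\Gamma/20$.

Let $v^0$ correspond to the center of $\Lambda$. For a parameter $c\in[0,1]$, let the profile $H$ now give agent $i$ the valuation
$$v^0+(c-\mathbf 1_{i\in H})(v_i^*-v^0)\in V.$$
Shares are linear in the valuation, so (10) and (11) still hold, and
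$$n\,OPT(H)=\min_A\sum_i(c-\mathbf 1_{i\in H})\,\gamma_i(A_i).$$

Draw $H$ uniformly among the sets of size $h-1$. At $c=1$ we have $\mathbb E\,OPT(H)\ge0$. At $c=0$, using any fixed assignment gives
$$\mathbb E\,OPT(H)\le-(h-1)\Gamma/n\le-25/\sqrt n.$$
By continuity, we can fix $c$ so that $\mathbb E\,OPT(H)=-25/\sqrt n$.

Exchanging one element of $H$ changes $OPT(H)$ by at most $10/n$. Revealing the elements one at a time thus gives a martingale with increments at most $10/n$, and the variance of $OPT(H)$ is at most $100/n$. Call $H$ *good* if $-45/\sqrt n\le OPT(H)\le-5/\sqrt n$. By Chebyshev's inequality, at least three quarters of the sets are good.

If $H$ is good, then $H$ and all the sets $H+i$ have optimum in $[-50/\sqrt n,0]$. On these profiles the numbers $y_i=\varepsilon-F_i$ are nonnegative, and by (10) their sum is at most $n(\varepsilon+50/\sqrt n)$. By (11), $\sum_{i\notin H}y_i(H+i)\ge n\Gamma/2$. Summing over the good sets as in (a),
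$$\frac34\binom n{h-1}\frac{n\Gamma}2\le\binom nh\,n\Big(\varepsilon+\frac{50}{\sqrt n}\Big).$$
By (9), $\varepsilon+50/\sqrt n\ge\Gamma^2/60$. ∎

**Corollary 6.4.** *Consider projects satisfying (1) with $n\to\infty$, whose new apartments form $o(n)$ classes of width $o(1)$. The following are equivalent, with all bounds uniform over profiles and agents.*

*(a) $\Delta\to0$.*

*(b) There are deterministic, truthful, budget-balanced mechanisms with $DP_i\le o(1)$ and welfare at least $W(\mathbf v)-o(n)$.*

*(c) There are mechanisms that are truthful in expectation, have no positive expected subsidy, and satisfy $\mathbb E\,DP_i\le\max\{OPT(\mathbf v),0\}+o(1)$.*

*In the setting of Theorem 6.3(b), the equivalence remains true if the bound in (c) is required only on the profiles that admit a proportional allocation.*

*Proof.* Theorem 4.2 gives (a)⇒(b), and (b)⇒(c) is immediate. The two parts of Theorem 6.3 give the two versions of (c)⇒(a). ∎

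## 7 Conclusions and Future Work

In a large project with few characteristics, a truthful mechanism can match the worst-case fairness of a fully informed planner up to a vanishing error. It does so without using any owner's claim about her old apartment. Her compensation is computed from the prices of the new apartments, and the characteristics ensure that this compensation is adequate for every possible taste.

The remaining term $\Delta$ is fixed before any report is made. For additive characteristics and difference shares, a developer can make it zero by choosing a plan that satisfies (3).

Our guarantees concern proportionality, and we prove no bound on envy. Two questions about the rates also remain.

**Open Question 7.1.** Can a deterministic truthful mechanism attain the rates of Corollary 5.6?

**Open Question 7.2.** Theorem 6.2 assumes that the fairness guarantee holds for every coin toss. What is the optimal rate for universally truthful, budget-balanced mechanisms if only $\mathbb E\max_iDP_i$ must be small?
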